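# Fusing Contracting Algorithms Needs No Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the regret guarantee of Gadginmath, Tripathi and Pasqualetti for the Switched Online Learning Algorithm (SOLA). Their theorem asserts that contracting local algorithms, switched slowly enough, have bounded regret. As printed, the assertion is false, so it has no proof at full strength. We prove a corrected theorem by a short argument. The notion of contraction used for SOLA forces every agent to contract the Euclidean distance, and the analysis then reduces to one scalar inequality, valid for every selecting signal. The resulting bound depends on how far the local updates move the optimal parameter, and a lower bound shows that this dependence is necessary. In the gradient model on which the original proof relies, we recover the intended guarantee with no restriction on switching. Exact examples explain each correction.

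## 1. Introduction

When several agents learn one parameter from separate data streams, each may run whichever optimizer its resources permit. SOLA [1] lets these agents take turns. The active agent proposes an update, which is averaged with the current parameter according to its performance. The main theorem of [1] gives a limit on the rate of switching that is meant to keep the regret of this process bounded.

Such limits are natural when each agent makes progress in its own metric, since progress can be lost at a handover. Under the assumptions of [1], however, the agents turn out to share a metric. This makes a direct analysis possible. It also shows that regret depends on whether the agents agree about the optimum, which no limit on switching can ensure.

### 1.1 Problem Statement

Each of finitely many agents $i$ holds a dataset $\mathcal D^i(k)$ at time $k$, and $\mathcal D(k)$ denotes the pooled data. The cost $F(x,\mathcal D)$ is twice differentiable in $x\in\mathbb R^n$. The regret of a sequence $x(k)$ against the optimal parameter $x^*$ is

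$$
\mathcal R(K)=\sum_{k=1}^K\big[F(x(k),\mathcal D(k))-F(x^*,\mathcal D(k))\big].
$$

The conclusion printed in [1] is $\mathcal R(K)\le\epsilon(K)$ for a decreasing function $\epsilon$. The result from which it is deduced [2] concerns the average $\mathcal R(K)/K$. We treat both readings. The stream is taken to be infinite, since any finite sequence has a decreasing upper bound.

### 1.2 Related Work

The only earlier argument for the theorem that we know of is the one in [1]. It has four stages:

1. Track one metric per agent while counting switches.
2. Invoke a result on combinations of contracting systems [3].
3. Pass from contraction to online stability for perturbed gradient descent, following [4].
4. Pass from online stability to regret by [2, Theorem 18].

The last result requires the learner to be a regularized empirical risk minimizer, which is not checked in [1]. Saha, Jain and Tewari [5] point out that stability alone does not control regret.

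Our tools are classical. Average dwell time is due to Hespanha and Morse [6], and the principle that a common Lyapunov function permits arbitrary switching is standard [7]. The closest analysis is that of Dall'Anese, Simonetto and Bernstein [8, Theorem 2] for averaged iterations of time-varying contractions, and our one-step inequality is a variant of theirs. Summing such inequalities to bound regret appears in [9, 10]. Lemma 2 uses the surjectivity part of Hadamard's global inverse theorem, for which we include a finite-dimensional form of Ekeland's argument [11, Theorem 2].

### 1.3 Contributions

We do not prove the printed statement, because Section 4 refutes it under both readings. We prove instead a bound for arbitrary contracting algorithms with changing local data (Theorem 3), the intended guarantee in the gradient model of [1] (Corollary 4), and a converse (Proposition 5). The simplification comes from observing that the metrics of [1] can be replaced by the Euclidean one. None of the four stages above is then needed, and the proofs use only elementary calculus.

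## 2. Switched Online Learning Algorithm (SOLA)

We recall the algorithm of [1]. A *selecting signal* $\sigma(k)$ names the active agent, whose update map is $\mathcal A_k=\mathcal A^{\sigma(k)}(\,\cdot\,,\mathcal D^{\sigma(k)}(k))$. From a given $x(0)$, SOLA computes

$$
x(k^+)=\mathcal A_k(x(k-1)),\qquad x(k)=\alpha(k)\,x(k^+)+(1-\alpha(k))\,x(k-1).\tag{1}
$$

The *fusing variable* $\alpha(k)\in[0,1]$ is obtained from a performance metric $P\ge0$:

$$
\alpha(k)=\frac{P(x(k^+),\mathcal D^{\sigma(k)}(k))}{P(x(k^+),\mathcal D^{\sigma(k)}(k))+P(x(k-1),\mathcal D^{\sigma(k-1)}(k-1))}.\tag{2}
$$

The denominator is assumed nonzero. Naive switching replaces (2) by $\alpha(k)=1$.

**Remark (Random updates).** As in [1], noise is an external input, so $\mathcal A_k$ is the update map with its realized noise. Our inequalities hold along every run. In particular, $\sigma(k)$ and $\alpha(k)$ may depend on the state and the noise.

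## 3. Role of the Selecting Signal

In this section, we recall the original claim and state its correction. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

**Definition 1 (Contracting algorithm, [1]).** Fix a dataset, and let $J(x)$ be the Jacobian of the resulting differentiable map $\mathcal A:\mathbb R^n\to\mathbb R^n$. Set $M(x)=J(x)^\top J(x)$ and $V(x,\delta)=\delta^\top M(x)\delta$. The algorithm is *contracting with rate* $\beta$ if, for each dataset, there are $\gamma_1,\gamma_2>0$ such that

$$
\gamma_1I\preceq M(x)\preceq\gamma_2I,\qquad V(\mathcal A(x),J(x)\delta)\le\beta\,V(x,\delta)\qquad\text{for all }x,\delta.\tag{3}
$$

The assumptions of [1] are the following.

- **(A1)** $\nabla^2F(x,\mathcal D)\succ\ell I$, where $\ell>0$.
- **(A2)** Each $\mathcal A^i$ is contracting with rate at most $\bar\beta\in(0,1)$, and the associated distances satisfy $V^i\le\bar\mu V^j$ for all $i,j$, where $\bar\mu>1$.

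Three conventions are involved here. The dataset is held fixed within (3), as in [1, Appendix A], although it may change between steps of SOLA. The comparison of $V^i$ and $V^j$ is printed in [1] as an equality but used as an inequality. Finally, $\bar\beta<1$ is needed for $\tau$ below to be defined.

**Claim (Main theorem of [1]).** *Assume (A1) and (A2). Suppose that, for some $N_0>0$, the number of switches in every interval $(k_1,k_2]$ satisfies*

$$
N(k_1,k_2)\le N_0+\frac{k_2-k_1}{\tau},\qquad \tau=-\frac{\ln\bar\mu}{\ln\bar\beta}.\tag{4}
$$

*Then $\mathcal R(K)\le\epsilon(K)$ for a decreasing function $\epsilon$.*

The distance $V(x,\delta)=\|J(x)\delta\|^2$ is the squared Euclidean length of the displacement one step later. This suggests the following lemma, proved in Appendix A.

**Lemma 2 (Contracting algorithms share a metric).** *A map satisfying (3) obeys $\|\mathcal A(x)-\mathcal A(y)\|\le\sqrt\beta\,\|x-y\|$ for all $x,y$.*

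Hence every $\mathcal A_k$ is Lipschitz with constant $\rho=\bar\beta^{1/2}<1$. This is all that we use from (A2). It also holds, directly, for the alternative metric $M=I$ used in [1, Appendix A].

Nothing in (A1) and (A2) relates the algorithms to the cost. To measure that relation, define

$$
e(k)=\|x(k)-x^*\|,\qquad d(k)=\|\mathcal A_k(x^*)-x^*\|,\qquad g(k)=\|\nabla F(x^*,\mathcal D(k))\|.
$$

We call $d(k)$ the *residual*. It vanishes when the active agent would leave $x^*$ in place. Similarly, $g(k)$ vanishes when $x^*$ minimizes the current cost. For a scalar sequence $u$, write $\|u\|_K=\big(\sum_{k=1}^Ku(k)^2\big)^{1/2}$. We add two assumptions, neither of which can simply be omitted (Section 4.1).

- **(A3)** $\nabla^2F(x,\mathcal D(k))\preceq LI$ for all $x$ and $k$.
- **(A4)** There are $a\in(0,1]$ and $b\ge0$ such that $\alpha(k)\ge a$ whenever $e(k-1)>b\,d(k)$.

Assumption (A4) says that an agent is not ignored while the current error is large compared with its residual. It holds with $b=0$ for naive switching, and also whenever $P$ stays between two positive constants.

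**Theorem 3 (Regret of SOLA under arbitrary switching).** *Assume (A1)–(A4), and let $c=a(1-\rho)$. For every selecting signal and every $K\geq1$,*

$$
\mathcal R(K)\le\|g\|_K\,B(K)+\frac L2B(K)^2,\qquad B(K)=\frac{e(0)+(1+bc)\|d\|_K}{c}.\tag{5}
$$

*In particular:*

1. *If $d$ and $g$ are square summable, then $\mathcal R(K)\le\epsilon(K)$ for a decreasing function $\epsilon$.*
2. *If $g$ is bounded and $\|d\|_K^2/K\to0$, then $\mathcal R(K)/K\le\epsilon(K)$ for a function $\epsilon$ decreasing to zero.*

The proof is in Appendix B.

The argument of [1] links the algorithms to the cost through a model introduced in its Appendix A. There the dataset is fixed, so that $F(x)=F(x,\mathcal D)$ has minimizer $x^*$, and the updates are perturbed gradient steps with vanishing noise:

$$
\mathcal A_k(x)=x-\eta_{\sigma(k)}\big(\nabla F(x)+\xi(k)\big),\qquad\eta_i>0.\tag{6}
$$

In this model (A3) is automatic. So is (A4), provided that $P$ ranks parameters consistently with their cost, as the choice $P=1/F$ in [1] does.

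**Corollary 4 (Gradient-based agents).** *Assume (A1), (A2) and (6). Suppose that switching is naive, or that $P(y,\mathcal D)\ge P(x,\mathcal D)$ whenever $F(y)<F(x)$. Let $\bar\eta=\max_i\eta_i$. For every selecting signal,*

$$
\mathcal R(K)\le\frac{8\,e(0)^2}{\bar\eta(1-\rho)^2}+\frac{50\,\bar\eta}{(1-\rho)^4}\sum_{k=1}^K\|\xi(k)\|^2.\tag{7}
$$

*If $\mathbb E\|\xi(k)\|^2$ is finite and tends to zero, then $\mathbb E\mathcal R(K)/K\le\epsilon(K)$ with $\epsilon$ decreasing to zero. If it is summable, as for exact gradients, then $\mathbb E\mathcal R(K)$ itself has a decreasing upper bound.*

The next result shows that the residual cannot be removed from these bounds.

**Proposition 5 (Residuals force regret).** *Assume (A1), (A2) and $\alpha(k)\ge a>0$ for all $k$. For every selecting signal,*

$$
\mathcal R(K)\ge\frac{\ell a^2}{32}\|d\|_K^2-\frac{\ell}{16}e(0)^2-\frac1\ell\|g\|_K^2.\tag{8}
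$$

Both results are proved in Appendix C.

**Remark (Sharpness of the correction).** Suppose that (A1)–(A3) hold, $\alpha(k)\ge a>0$, and $g$ is square summable. By (5) and (8), the conclusion of the Claim holds *if and only if* $\sum_kd(k)^2<\infty$. Likewise, the average regret tends to zero if and only if $\|d\|_K^2/K\to0$. Within this class, Theorem 3 therefore proves the Claim in every instance where it is true.

## 4. Examples

We now give three sets of exact examples. The first two refute the Claim, and the third examines a more general definition of contraction.

### 4.1 Scalar quadratic costs

Let $F(x)=x^2$, so that $x^*=0$, and let every agent use $\mathcal A(x)=(x+1)/2$. Then (A1) and (A2) hold with $\ell=1$, $\bar\beta=1/4$ and any $\bar\mu>1$. Starting at $x(0)=1$, the parameter never moves, whatever $\sigma$ and $\alpha$ are. Thus $\mathcal R(K)=K$: the regret is unbounded and its average does not vanish.

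Next let every agent use $\mathcal A(x)=x/2$, again with $x(0)=1$ and $x^*=0$. In both of the following cases $d=g=0$.

- Take $F(x)=x^2$ and $P(x)=|x-1/2|$. Then $\alpha(k)=0$ and $\mathcal R(K)=K$. Only (A4) fails.
- Take $F(x,\mathcal D(k))=2^kx^2$ and $P=1$. Then $x(k)=(3/4)^k$ and $\mathcal R(K)\ge K$. Only (A3) fails.

### 4.2 Online linear regression

The Claim also fails when each agent runs exact gradient descent on its own data. Consider fitting a constant, with

$$
F(x,\mathcal D)=1+\frac1{|\mathcal D|}\sum_{z\in\mathcal D}(x-z)^2,\qquad P=1/F.
$$

All samples of agent 1 equal $+1$, and all samples of agent 2 equal $-1$. Each agent starts with one sample and gains another whenever it is selected. Step size $1/4$ gives $\mathcal A^1(x)=(x+1)/2$ and $\mathcal A^2(x)=(x-1)/2$, so (A1) and (A2) hold as before. Alternate the agents in blocks of any integer length $p\ge\tau$. Then (4) holds with $N_0=1$.

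The pooled sample mean has modulus at most $p/k$. Hence $x^*=0$, and $g(k)\le2p/k$ is square summable. From $x(0)=0$, all iterates and proposals lie in $[-1,1]$. There $1\le F\le5$, so $\alpha(k)\ge1/6$. Since $d(k)=1/2$, inequality (8) shows that the regret grows linearly, however large $p$ is.

Even in model (6), vanishing noise does not give the printed conclusion. With $P=1$ and $\mathbb E\|\xi(k)\|^2=1/k$, inequality (8) gives $\mathbb E\mathcal R(K)\to\infty$. The averaging in Corollary 4 is therefore necessary.

### 4.3 Agents with unrelated metrics

One might allow arbitrary metrics in Definition 1. Condition (4) is then insufficient even when $d=g=0$. On $\mathbb R^2$, take $F(x)=\|x\|^2$ and

$$
\mathcal A^1(x)=(x_2/4,\;x_1),\quad V^1=4\delta_1^2+\delta_2^2,\qquad
\mathcal A^2(x)=(x_2,\;x_1/4),\quad V^2=\delta_1^2+4\delta_2^2.
$$

Here $\bar\beta=1/4$, $\bar\mu=4$ and $\tau=1$, so every signal satisfies (4). Naive alternation sends $(1,0)$ to $(0,1)$ and back, which gives $\mathcal R(K)=K$. Broadening the definition thus does not rescue the Claim.

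## 5. Conclusions and Future Work

The printed regret guarantee for SOLA is false, but a corrected version follows from a common Euclidean metric and one scalar inequality. It holds for all selecting signals and covers the gradient model behind the original argument. A natural next question is how to design fusing variables that tend to zero, so that persistent disagreement between agents averages out.

## Appendix A. Contracting Algorithms Share a Metric

**Proof of Lemma 2.** By (3), $J(x)$ is invertible and $\|J(\mathcal A(x))J(x)\delta\|\le\sqrt\beta\,\|J(x)\delta\|$ for all $\delta$. Therefore $\|J\|\le\sqrt\beta$ on the image of $\mathcal A$. By the mean value inequality, it suffices to show that this image is all of $\mathbb R^n$.

Fix $y$. The function $h(x)=\|y-\mathcal A(x)\|+\frac12\sqrt{\gamma_1}\,\|x\|$ is continuous and tends to infinity with $\|x\|$, so it has a minimizer $x$. Put $r=y-\mathcal A(x)$ and $v=J(x)^{-1}r$, so that $\sqrt{\gamma_1}\,\|v\|\le\|r\|$. As $t\downarrow0$, we have $y-\mathcal A(x+tv)=(1-t)r+o(t)$, and hence

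$$
0\le h(x+tv)-h(x)\le-t\|r\|+\tfrac t2\|r\|+o(t).
$$

This forces $r=0$, that is, $y=\mathcal A(x)$. ∎

## Appendix B. Proof of Theorem 3

Write $\alpha=\alpha(k)$. The update (1) can be rearranged as

$$
x(k)-x^*-\alpha\big(\mathcal A_k(x^*)-x^*\big)=(1-\alpha)\big(x(k-1)-x^*\big)+\alpha\big(\mathcal A_k(x(k-1))-\mathcal A_k(x^*)\big).
$$

Taking norms and using Lemma 2 gives

$$
|e(k)-\alpha d(k)|\le e(k-1)-(1-\rho)\,\alpha\,e(k-1).\tag{9}
$$

By (A4), $\alpha\,e(k-1)\ge a\big(e(k-1)-b\,d(k)\big)$, because either $\alpha\ge a$ or the right side is nonpositive. Therefore

$$
e(k)\le(1-c)\,e(k-1)+(1+bc)\,d(k).
$$

The triangle inequality in $\mathbb R^K$ now yields

$$
\|e\|_K\le(1-c)\big(e(0)+\|e\|_K\big)+(1+bc)\|d\|_K,
$$

so $\|e\|_K\le B(K)$. By Taylor's formula and (A3), the $k$th term of the regret is at most $g(k)e(k)+\frac L2e(k)^2$. Summing and applying the Cauchy–Schwarz inequality proves (5).

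In case 1, let $u(K)$ be the right side of (5), which is bounded. In case 2, let $u(K)$ be that quantity divided by $K$, which tends to zero. In either case $\epsilon(K)=1/K+\sup_{j\ge K}u(j)$ has the stated properties. ∎

## Appendix C. Proofs of Corollary 4 and Proposition 5

**Proof of Corollary 4.** In model (6), $g(k)=0$ and $d(k)=\eta_{\sigma(k)}\|\xi(k)\|$. Lemma 2 gives $\|I-\eta_i\nabla^2F\|\le\rho$, so $\eta_i\nabla^2F\preceq(1+\rho)I$ for every $i$. Thus (A3) holds with $L=2/\bar\eta$.

We verify (A4) with $a=1/2$ and $b=3/(1-\rho)^2$. Suppose that $e(k-1)>b\,d(k)$, and put $s=x(k^+)-x(k-1)$ and $\eta=\eta_{\sigma(k)}$. Since $\|x(k^+)-x^*\|\le\rho\,e(k-1)+d(k)$,

$$
\|s\|\ge(1-\rho)e(k-1)-d(k)>\frac{2\,d(k)}{1-\rho}.
$$

Since $\eta\nabla F(x(k-1))=-s-\eta\,\xi(k)$, Taylor's formula gives

$$
\eta\big[F(x(k^+))-F(x(k-1))\big]\le-\|s\|^2+d(k)\|s\|+\frac{1+\rho}{2}\|s\|^2<0.
$$

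The proposal lowers the cost, so $\alpha(k)\ge1/2$ under either fusing rule. Theorem 3 therefore applies with $c=(1-\rho)/2$ and gives

$$
\mathcal R(K)\le\frac1{\bar\eta}\left(\frac{2\,e(0)}{1-\rho}+\frac{5\,\|d\|_K}{(1-\rho)^2}\right)^2.
$$

Using $(u+v)^2\le2u^2+2v^2$ yields (7). For the remaining assertions, take expectations in (7) and choose $\epsilon$ as in Appendix B. ∎

**Proof of Proposition 5.** Inequality (9) uses only (A2). It gives $a\,d(k)\le e(k)+e(k-1)$, and hence $a^2\|d\|_K^2\le2e(0)^2+8\|e\|_K^2$. By (A1), Taylor's formula and the Cauchy–Schwarz inequality,

$$
\mathcal R(K)\ge\frac\ell2\|e\|_K^2-\|g\|_K\|e\|_K\ge\frac\ell4\|e\|_K^2-\frac1\ell\|g\|_K^2.
$$

Combining the two estimates gives (8). ∎
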